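\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for\\ Asynchronous Sharpness-Aware Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous Sharpness-Aware Minimization (\texttt{AsyncSAM}) perturbs a model with a stale, small-batch gradient so that the two gradients of SAM can be computed in parallel.
Jo, Lim, Yun, and Lee derive its non-convex convergence theorem from three lemmas.
We prove the theorem by completing one square and averaging over the iterations.
The proof allows the perturbation to depend on the update batch.
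It also relaxes the condition $r\beta<1/4$ on the perturbation scale to $r\beta<1$, and reduces the perturbation terms from order $r\beta$ to order $r^2\beta^2$.
Like the original proof, ours concerns the unnormalized perturbation.
The original paper prints the theorem in two different forms.
We obtain in full the form proved in its appendix.
The form in its main text is false in general, and we prove it under an explicit condition that is necessary up to a constant factor when $r\beta\le 1/8$.
\end{abstract}

\noindent\textbf{Keywords:} Sharpness-Aware Minimization, Stale Gradients, Non-Convex Convergence

\section{Introduction}

Sharpness-Aware Minimization (SAM) updates a model with a gradient taken at a perturbed copy of that model~\cite{foret}.
The perturbation is itself a gradient, so every step costs two sequential gradient computations.
\texttt{AsyncSAM}, due to Jo et al.~\cite{jo}, removes this dependency by perturbing with a gradient that is $\tau$ iterations old and comes from a smaller batch.
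Their main theorem bounds the average squared gradient norm of this method on smooth non-convex problems.

The only proof of that theorem known to us is the original one, which follows Andriushchenko and Flammarion~\cite{af}.
It shows that the update is aligned with the true gradient when the perturbation is noise-free, and then transfers the alignment to noisy perturbations.
Finally, it bounds the length of the update separately.
Each stage produces error terms that must be collected and simplified.

In this paper, we show that no alignment estimate is needed.
Our proof rests on two observations.
First, if the mini-batch noise is measured at the \emph{unperturbed} model, the remaining error in the update is a difference of two gradients on the same batch.
Smoothness bounds this difference on every sample path, however the perturbation was produced.
Second, alignment and length are two terms of a single square, which is the squared norm of that difference.
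Staleness then enters only as an index shift in the final sum.
Table~\ref{tab:summary} compares the two proofs, and Section~\ref{sec:related} credits the ingredients.

\begin{table}[ht]
\centering
\small
\caption{A feature-wise comparison of the two proofs.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
 & Jo et al.~\cite{jo} & This paper \\ \midrule
Lemmas & 3 & 1 \\
Auxiliary noise-free perturbed model & needed & not needed \\
Lipschitz bounds on gradient differences & 3 & 1 \\
Uses of Young's inequality & 4 & 1 \\
Independence of perturbation and update batch & used & not used \\
Admissible perturbation scale & $r\beta<1/4$ & $r\beta<1$ \\
Order of the perturbation terms & $r\beta$ & $r^2\beta^2$ \\
\bottomrule
\end{tabular}
\end{table}

We also examine which readings of the theorem are true.
The statement proved in the appendix of~\cite{jo} follows from our bound with all of its constants and over its whole parameter range.
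The statement in the main text of~\cite{jo} has a smaller noise term when the two batch sizes differ.
We prove it under a condition that holds, for example, when the update batch is at most four times the perturbation batch, and we show by a counterexample that some condition is needed.
Neither statement holds in general for the normalized perturbation, for which our lemma gives a valid substitute.

\section{Related Work}\label{sec:related}

\textbf{Problem Statement} --
The goal is to minimize $L(w)=\E_{\xi\sim D}[l(w,\xi)]$ over $w\in\mathbb{R}^d$.
Fix a learning rate $\eta>0$, a perturbation scale $r\ge0$, an integer staleness $\tau\ge0$, and batch sizes $b'\le b$.
The iteration analyzed in~\cite[Appendix A.2]{jo} is
\begin{equation}\label{eq:update}
p_t=\nabla L^{b'}_{t-\tau}(w_{t-\tau}),\qquad
g_t=\nabla L^{b}_t(w_t+rp_t),\qquad
w_{t+1}=w_t-\eta g_t .
\end{equation}
Here $L^b_s$ and $L^{b'}_s$ average $l$ over $b$ and $b'$ i.i.d.\ samples from $D$, drawn independently of $w_s$.
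The two batches with the same index may overlap or coincide, so $\tau=0$ includes conventional unnormalized SAM.
We set $w_s=w_0$ for $s<0$, as~\cite{jo} does implicitly.
The pseudocode of~\cite{jo} normalizes $p_t$, whereas its analysis does not; Section~\ref{sec:normal} treats the normalized rule.

For $T\ge1$ we write
\[
a_t=\E\|\nabla L(w_t)\|^2,\qquad
A_T=\frac1T\sum_{t=0}^{T-1}a_t,\qquad
\Delta_T=\E[L(w_0)]-\E[L(w_T)].
\]
If $w_0$ is random, we take $a_0$ and $\E|L(w_0)|$ to be finite.

\medskip\noindent
\textbf{The Convergence Theorem of \texttt{AsyncSAM}} --
Let $\beta$ be the smoothness constant and $\sigma^2$ the variance bound.
For $\eta\le\frac1{2\beta}$ and $r<\frac1{4\beta}$, the theorem of Jo et al.\ reads
\begin{equation}\label{eq:target}
A_T\le\frac{1}{1-4r\beta}\left(\frac{4\Delta_T}{\eta T}+\frac{4r\beta\tau}{T}a_0
+4\eta\beta\frac{\sigma^2}{b}+2r\beta\kappa\frac{\sigma^2}{b'}\right).
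\end{equation}
Its two printed forms differ only in the value of $\kappa$:
\[
\kappa_{\rm app}=1+4\eta\beta\quad\text{(their Appendix A.2)},\qquad
\kappa_{\rm main}=\frac{b'}{b}+4\eta\beta\quad\text{(their Section 3.4)}.
\]
The forms agree when $b'=b$. The proof in~\cite{jo} yields $\kappa_{\rm app}$.

\medskip\noindent
\textbf{Convergence Analyses of SAM} --
Andriushchenko and Flammarion~\cite{af} analyze unnormalized SAM without staleness.
Oikonomou and Loizou~\cite{ol} treat the normalized and unnormalized rules together under a weaker noise condition, also without staleness.
Si and Yun~\cite{sy} show that normalized SAM converges up to an additive term of order $r^2\beta^2$, and that this term is unavoidable.
Comparing the gradients of one batch at the perturbed and unperturbed models is a known device in this literature; see, for example, Li and Giannakis~\cite{lg}.

\medskip\noindent
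\textbf{Descent with Inexact Gradients} --
Completing the square in the descent inequality is standard, and we do not claim it as ours.
The closest arguments are the descent lemma of Ajalloeian and Stich for biased SGD~\cite{as} and the perturbed descent lemma of Adly and Le~\cite[Lemma 1]{al}.
The former assumes a bias controlled by the current gradient, and its authors explicitly leave aside biases that depend on past gradients.
The latter is deterministic, and already gives the factor $1-r^2\beta^2$ for unnormalized SAM with neither noise nor staleness~\cite[Theorem 6]{al}.
Khanh et al.~\cite{khanh} also view deterministic SAM as inexact gradient descent.
Our contribution is to combine the square with the same-batch comparison in one pathwise inequality, from which the entire theorem follows by averaging.

\section{Method}

We first split the update into two parts, and then state the one-step lemma and the convergence theorem.

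\subsection{Measuring the Noise at the Unperturbed Model}

Write $g_t=h_t+n_t$, where
\[
n_t=\nabla L^b_t(w_t)-\nabla L(w_t),\qquad h_t=g_t-n_t .
\]
Thus $n_t$ is the noise that plain SGD would incur at $w_t$, and it does not involve $p_t$.
The effect of the perturbation is confined to
\begin{equation}\label{eq:split}
h_t-\nabla L(w_t)=\nabla L^b_t(w_t+rp_t)-\nabla L^b_t(w_t).
\end{equation}
We never need to compute the mean of $g_t$ or $h_t$.

\subsection{Convergence Analysis}

We use the three assumptions of~\cite{jo}.

\smallskip\noindent
\textbf{Assumption 1} (Smoothness). Each $\nabla l(\cdot,\xi)$ is $\beta$-Lipschitz.

\noindent
\textbf{Assumption 2} (Unbiased Gradient). $\E_\xi[\nabla l(w,\xi)]=\nabla L(w)$ for every $w$.

\noindent
\textbf{Assumption 3} (Bounded Variance). $\E_\xi\|\nabla l(w,\xi)-\nabla L(w)\|^2\le\sigma^2$ for every $w$.

\smallskip
Our only lemma controls a single update. It and the theorem are proved in Appendix~\ref{app:main}.

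\begin{lemma}\label{lem:step}
Let Assumptions 1--2 hold and let $\eta\le\frac1{2\beta}$. On every sample path, and for any vector $p_t$,
\[
\|\nabla L(w_t)\|^2\le\frac2\eta\bigl(L(w_t)-L(w_{t+1})\bigr)+r^2\beta^2\|p_t\|^2
+2\eta\beta\|n_t\|^2-2\langle\nabla L(w_t),n_t\rangle .
\]
\end{lemma}

Averaging this inequality gives the theorem.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold and let $\eta\le\frac1{2\beta}$. Then iteration \eqref{eq:update} satisfies
\begin{equation}\label{eq:ours}
(1-r^2\beta^2)A_T\le\frac{2\Delta_T}{\eta T}+\frac{r^2\beta^2\tau}{T}a_0
+2\eta\beta\frac{\sigma^2}{b}+r^2\beta^2\frac{\sigma^2}{b'} .
\end{equation}
Consequently, if $r<\frac1{4\beta}$, then \eqref{eq:target} holds for every $\kappa\ge r\beta$, and in particular for $\kappa=\kappa_{\rm app}$.
\end{theorem}

\begin{remark}[Convergence guarantee]
Suppose $L$ is bounded below and $\tau$ is fixed.
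Then \eqref{eq:ours} gives $A_T=\mathcal{O}(T^{-1/2})$ for $\eta=\Theta(T^{-1/2})$ and $r=\mathcal{O}(T^{-1/4})$.
To obtain this rate from \eqref{eq:target}, one needs $r=\mathcal{O}(T^{-1/2})$.
\end{remark}

\begin{remark}[The main-text form]\label{rem:main}
Theorem~\ref{thm:main} gives \eqref{eq:target} with $\kappa_{\rm main}$ whenever $b'/b+4\eta\beta\ge r\beta$.
Since $r\beta<1/4$, either $b\le4b'$ or $r\le4\eta$ suffices.
\end{remark}

\begin{remark}[Smoothness of the expected loss only]\label{rem:smooth}
Suppose that only $\nabla L$ is $\beta$-Lipschitz, and that the update batch is independent of $(w_t,p_t)$, as it is with fresh batches and $\tau\ge1$.
Then the same proof works with $n_t=g_t-\nabla L(w_t+rp_t)$, because \eqref{eq:split} holds with $L$ in place of $L^b_t$.
\end{remark}

\section{Evaluation of the Proof and the Bound}

\subsection{Comparison with Earlier Arguments}

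The original proof estimates the effect of the perturbation three times.
Lemma 3 of~\cite{jo} handles its noise-free part in the inner product, Lemma 4 handles its noise in the inner product, and Lemma 5 handles both parts again in the squared length.
Lemma~\ref{lem:step} replaces all three by one Lipschitz bound on \eqref{eq:split}, with no condition on $r$ and no coefficients left to simplify.

One could also adapt the biased-SGD argument of~\cite{as} to stale gradients, by centering the update at its conditional mean $\nabla L(w_t+rp_t)$.
This is essentially the variant in Remark~\ref{rem:smooth}.
It is about as short, but it requires the update batch to be independent of the perturbation.
It therefore misses the shared-batch case $\tau=0$ of the update rule in~\cite{jo}.
Measuring the noise at $w_t$ removes that conditioning step and covers every $\tau\ge0$ at once.

\subsection{Impact of the Perturbation Batch Size}

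The next example shows that the last term of \eqref{eq:ours} has the right order, and that the condition in Remark~\ref{rem:main} cannot be dropped.

\begin{proposition}\label{prop:floor}
Let $d=1$, $L(0)=0$, $L'(w)=(2w+|w|)/3$, and $l(w,\xi)=L(w)+\xi w$ with $\xi\sim\mathcal N(0,1)$, so that Assumptions 1--3 hold with $\beta=\sigma=1$.
For $w_0=0$, $\eta\le\frac12$, $0<r\le\frac18$, and any $\tau$ and $b'\le b$, iteration \eqref{eq:update} satisfies
\[
\liminf_{T\to\infty}A_T\ge\frac{r^2}{140\,b'} .
\]
If also $\kappa_{\rm main}\le r/1000$, then \eqref{eq:target} with $\kappa=\kappa_{\rm main}$ fails for all large $T$.
\end{proposition}

For instance, the main-text form fails at $r=1/8$, $b'=1$, $b=16000$, and $\eta=1/64000$.
The lower bound does not depend on $\eta$.
Hence, contrary to~\cite[Remark 1]{jo}, sending the learning rate to zero does not remove the effect of the perturbation noise.

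\subsection{Impact of Normalization}\label{sec:normal}

Since Lemma~\ref{lem:step} allows any $p_t$, it also applies to the normalized rule.
The resulting additive term is the one found by Si and Yun~\cite{sy} without staleness.

\begin{proposition}\label{prop:normal}
Replace $p_t$ in \eqref{eq:update} by $p_t/\|p_t\|$, with $0/0=0$.
Under Assumptions 1--3, for $\eta\le\frac1{2\beta}$ and any $r$, $\tau$, and $b'$,
\[
A_T\le\frac{2\Delta_T}{\eta T}+2\eta\beta\frac{\sigma^2}{b}+r^2\beta^2 .
\]
In contrast, \eqref{eq:target} can fail for this rule, whatever the value of $\kappa$.
\end{proposition}

\section{Conclusion}

The convergence theorem of \texttt{AsyncSAM} follows from one pathwise inequality and an index shift.
The only property of the perturbation that the proof uses is its second moment.
The shorter argument also gives a stronger bound, whose perturbation-noise term is of optimal order.

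\medskip\noindent
\textbf{Limitations and Future Work} --
We have not located the exact boundary of validity of the main-text form, and the constant $1000$ is not optimized.
Our analysis ignores the direction of the perturbation, so it does not explain the generalization benefit of SAM.

\begin{thebibliography}{9}

\bibitem{al}
S.~Adly and B.~K. Le.
Stationarity floors and vanishing perturbations in sharpness-aware minimization.
arXiv:2608.06692, 2026.

\bibitem{as}
A.~Ajalloeian and S.~U. Stich.
On the convergence of SGD with biased gradients.
arXiv:2008.00051, 2020.

\bibitem{af}
M.~Andriushchenko and N.~Flammarion.
Towards understanding sharpness-aware minimization.
In \emph{ICML}, 2022. arXiv:2206.06232.

\bibitem{foret}
P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur.
Sharpness-aware minimization for efficiently improving generalization.
In \emph{ICLR}, 2021.

\bibitem{jo}
J.~Jo, J.~Lim, V.-D. Yun, and S.~Lee.
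Asynchronous sharpness-aware minimization for fast and accurate deep learning.
arXiv:2503.11147, 2025.

\bibitem{khanh}
P.~D. Khanh, H.-C. Luong, B.~S. Mordukhovich, and D.~B. Tran.
Fundamental convergence analysis of sharpness-aware minimization.
In \emph{NeurIPS}, 2024. arXiv:2401.08060.

\bibitem{lg}
B.~Li and G.~B. Giannakis.
Enhancing sharpness-aware optimization through variance suppression.
In \emph{NeurIPS}, 2023.

\bibitem{ol}
D.~Oikonomou and N.~Loizou.
Sharpness-aware minimization: General analysis and improved rates.
In \emph{ICLR}, 2025. arXiv:2503.02225.

\bibitem{sy}
D.~Si and C.~Yun.
Practical sharpness-aware minimization cannot converge all the way to optima.
In \emph{NeurIPS}, 2023. arXiv:2306.09850.

\end{thebibliography}

\appendix
\section{Appendix}

The proofs are divided into two parts:
\begin{itemize}
\item Section~\ref{app:main} contains the complete proof of the convergence theorem.
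\item Section~\ref{app:examples} proves Propositions~\ref{prop:floor} and~\ref{prop:normal}, on which the theorem does not depend.
\end{itemize}

\subsection{Theoretical Analysis}\label{app:main}

As averages of $\beta$-Lipschitz maps, $\nabla L^b_t$ and $\nabla L$ are $\beta$-Lipschitz.
Integrating $\nabla L$ along a segment gives the usual descent inequality
$L(w+v)\le L(w)+\langle\nabla L(w),v\rangle+\frac\beta2\|v\|^2$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $G=\nabla L(w_t)$.
Apply the descent inequality with $v=-\eta(h_t+n_t)$, and then use $\|h_t+n_t\|^2\le2\|h_t\|^2+2\|n_t\|^2$ and $2\eta\beta\le1$:
\begin{align*}
\frac2\eta\bigl(L(w_{t+1})-L(w_t)\bigr)
&\le-2\langle G,h_t+n_t\rangle+\eta\beta\|h_t+n_t\|^2\\
&\le\|h_t\|^2-2\langle G,h_t\rangle+2\eta\beta\|n_t\|^2-2\langle G,n_t\rangle\\
&=\|h_t-G\|^2-\|G\|^2+2\eta\beta\|n_t\|^2-2\langle G,n_t\rangle .
\end{align*}
By \eqref{eq:split}, $\|h_t-G\|\le r\beta\|p_t\|$.
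\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A batch with index $s$ consists of i.i.d.\ samples independent of $w_s$, so Assumptions 2--3 give
\begin{equation}\label{eq:moments}
\E\langle\nabla L(w_t),n_t\rangle=0,\qquad
\E\|n_t\|^2\le\frac{\sigma^2}{b},\qquad
\E\|p_t\|^2\le a_{t-\tau}+\frac{\sigma^2}{b'} .
\end{equation}
(All expectations are finite, by induction on $t$ from smoothness and $\|g_t\|\le\|\nabla L(w_t)\|+\|n_t\|+r\beta\|p_t\|$.)
Take expectations in Lemma~\ref{lem:step} and average over $0\le t<T$.
The losses telescope, and $\sum_{t=0}^{T-1}a_{t-\tau}\le TA_T+\tau a_0$. Hence
\[
A_T\le\frac{2\Delta_T}{\eta T}+r^2\beta^2\left(A_T+\frac{\tau a_0}{T}+\frac{\sigma^2}{b'}\right)+2\eta\beta\frac{\sigma^2}{b},
\]
which is \eqref{eq:ours}.
For $r\beta<\frac14$ and $\kappa\ge r\beta$, double \eqref{eq:ours} and use
\[
1-4r\beta\le2(1-r^2\beta^2),\qquad 2r^2\beta^2\le4r\beta,\qquad 2r^2\beta^2\le2r\beta\kappa .
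\]
This gives \eqref{eq:target}, whatever the sign of $\Delta_T$.
\end{proof}

\subsection{Additional Analysis of Batch Size and Normalization}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The derivative $L'$ has slope $1$ for $w>0$ and slope $1/3$ for $w<0$.
Thus it is $1$-Lipschitz, $|w|\le3|L'(w)|$, and $L(w)\ge w^2/6$.
Here $a_0=0$ and $\Delta_T=-\E[L(w_T)]$, so \eqref{eq:ours} gives $\E[L(w_T)]=\mathcal{O}(T)$.
It follows that $\E|w_T|=\mathcal{O}(\sqrt T)$.

We have $p_t=L'(w_{t-\tau})+\zeta_t$ with $\zeta_t\sim\mathcal N(0,1/b')$.
The noise in $g_t$ is additive and has mean zero, so
\begin{align*}
\frac{\E[w_t-w_{t+1}]}{\eta}
&=\E\bigl[L'\bigl(r\zeta_t+w_t+rL'(w_{t-\tau})\bigr)\bigr]\\
&\ge\E[L'(r\zeta_t)]-3\,\E|L'(w_t)|-r\,\E|L'(w_{t-\tau})| .
\end{align*}
Moreover, $\E[L'(r\zeta_t)]=\frac r3\E|\zeta_t|=\frac r3\sqrt{2/(\pi b')}$.
Average over $t$, using $L'(w_s)=0$ for $s\le0$ and the Cauchy--Schwarz inequality:
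\[
(3+r)\sqrt{A_T}\ge\frac r3\sqrt{\frac{2}{\pi b'}}+\frac{\E[w_T]}{\eta T}.
\]
The last term tends to zero, and $\frac{9\pi}{2}(3+r)^2<140$ for $r\le\frac18$.
This proves the lower bound.

Now let $\kappa=b'/b+4\eta\le r/1000$.
Then $4\eta/b\le\kappa^2/b'\le r\kappa/b'$.
Since $\Delta_T\le0$, $a_0=0$, and $1-4r\ge\frac12$, inequality \eqref{eq:target} would give
\[
A_T\le\frac{6r\kappa}{b'}\le\frac{r^2}{166\,b'} .
\]
For all large $T$, this contradicts the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
For the upper bound, average Lemma~\ref{lem:step} in expectation, using $\|p_t\|\le1$ and the first two relations in \eqref{eq:moments}.

For the failure of \eqref{eq:target}, we use the quadratic that is also the standard example without staleness (cf.~\cite[Theorem 7]{al}).
Take $l(w,\xi)=w^2/2$, so that $\beta=1$ and $\sigma=0$, with $\eta=\frac12$, $r=\frac18$, and $w_0=\sqrt2$.
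Then
\[
w_{t+1}=\tfrac12w_t-\tfrac1{16}\operatorname{sign}(w_{t-\tau}).
\]
Every iterate is irrational and hence nonzero, so $|w_{t+1}-\frac12w_t|=\frac1{16}$.
This forces $w_t^2+w_{t+1}^2\ge2^{-9}$ for all $t$, and so $\liminf_TA_T\ge2^{-10}$.
However, $\Delta_T\le1$ and $\sigma=0$, so the right-hand side of \eqref{eq:target} is at most $\mathcal{O}(1/T)$.
\end{proof}

\end{document}
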